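\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tsq}{\widetilde{\square}}

\begin{document}

\title{The order of the maximal transition density of reflecting diffusions in convex domains, and the cost of time-independent controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reflecting Brownian motion in a smooth convex domain of $\R^n$ is steered by a drift bounded by $\kappa$. We determine its largest possible transition density, up to a factor depending only on $n$, for all times and all pairs of points. The answer is an explicit function of the Neumann heat kernel. The main step is a lower bound: the drift which follows the normalized gradient of the heat kernel is optimal up to such a factor. This drift depends on time, and we show that this cannot be avoided in general. Inside a parabola in the plane, with the target at the focus and a distant starting point on the axis, every time-independent drift misses the optimum at some horizon by a power of the distance. In particular, the reflecting bang-bang process is not optimal up to any constant.
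\end{abstract}

\noindent\textbf{Keywords:} Reflecting diffusion, Optimal transition probability density, HJB equation, Neumann heat kernel, Bang-bang process.

\medskip
\noindent\textbf{MSC(2020):} Primary: 60J60, 35K08; Secondary: 60H10, 93E20.

\section{Introduction}

Let $G\subseteq\R^n$ be a domain with smooth boundary and outer unit normal $\nu$. For a bounded Borel vector field $b$, let $q_b(s,x;t,y)$ be the transition density of the reflecting diffusion
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+dB_t-\nu(X_t)\,d\ell_t ,
\end{equation}
where $B$ is a Brownian motion and $\ell$ is the local time on $\partial G$. Given $\kappa>0$, we ask for the size of
\[
w(T,x,y)=\sup_{|b|\le\kappa}q_b(0,x;T,y),
\]
and for drifts which come close to it. Without a boundary, the supremum is attained by the bang-bang drift
\begin{equation}\label{bb}
\hat b(x)=-\kappa\,\frac{x-y}{|x-y|},
\end{equation}
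which does not depend on time; see \cite{KS,QZ02,QRZ,QZ04,BK}.

The problem with reflection was studied by Qian and Xu \cite{QX}. They characterized $w$ as the solution of the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
\partial_tw=\tfrac12\Delta w+\kappa|\nabla w|,\qquad \partial_\nu w|_{\partial G}=0,\qquad w(0,\cdot)=\delta_y ,
\end{equation}
and pointed out that no closed formula is known in higher dimensions. On the half-line they gave explicit bounds, and found numerically that (\ref{bb}) is not optimal unless $y$ is the endpoint.

The other estimates known to us do not give the order of $w$ in a general convex domain. Gaussian bounds of Aronson's type \cite{Ar}, including the recent ones for the half-line in \cite{GB}, allow different constants in the upper and lower exponents and are stated on bounded time intervals. The explicit multidimensional bounds of \cite{BK,TT,KX} are products of one dimensional densities and concern processes without reflection.

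We show that in convex domains (\ref{hjb}) can be solved in closed form up to a dimensional constant. Let $p(t,x,y)=q_0(0,x;t,y)$ be the Neumann heat kernel of $\frac12\Delta$, and let $\Phi$ be the standard normal distribution function. Put
\[
m(t)=\sup_{x\in\bar G}p(t,x,y),\qquad M(t)=2m(t\wedge\kappa^{-2}),
\]
so that $1/M(t)$ is comparable to the volume of $G\cap B(y,\sqrt t\wedge\kappa^{-1})$. Define
\begin{equation}\label{W}
W(t,x,y)=M(t)\,\Phi\left(\Phi^{-1}\Big(\frac{p(t,x,y)}{M(t)}\Big)+\kappa\sqrt t\right).
\end{equation}

\begin{thm}\label{thm1}
There is a constant $c_n>0$, depending only on $n$, with the following property. Let $G\subseteq\R^n$ be a convex domain with smooth boundary, bounded or not. Let $\kappa,T>0$ and $x,y\in\bar G$, and set
\[
b^*(s,\cdot)=\kappa\,\frac{\nabla p(T-s,\cdot,y)}{|\nabla p(T-s,\cdot,y)|}\qquad\text{for }0\le s<T,
\]
with $b^*=0$ where the gradient vanishes. Then
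\begin{equation}\label{main}
c_n\,W(T,x,y)\le q_{b^*}(0,x;T,y)\le w(T,x,y)\le 4^n\,W(T,x,y).
\end{equation}
\end{thm}

Thus no upper bound valid for all drifts bounded by $\kappa$ can improve on (\ref{W}) by more than a dimensional constant, in any smooth convex domain, at any time or place. Likewise, solving the nonlinear equation (\ref{hjb}) gains at most such a constant over a control read off from the linear heat equation.

The estimate is precise enough to identify polynomial prefactors. Suppose that $\kappa=1$, that $T$ is large, and that $r=|x-y|\in[2T,4T]$. If $p/M\asymp T^{-1/2-\sigma}e^{-r^2/2T}$ with $\sigma$ bounded, then (\ref{main}) and the tail asymptotics of $\Phi$ give
\[
w/M\asymp T^{-1/2-(1-T/r)\sigma}\,e^{-(r-T)^2/2T}.
\]

The drift $b^*$ depends on the remaining time. In view of the case $G=\R^n$, one might expect that (\ref{bb}), or some other time-independent field adapted to $G$, is also optimal up to a constant. Our second result shows that this fails already in the plane.

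\begin{thm}\label{thm2}
Let $G=\{(x_1,x_2):x_2^2<4(x_1+1)\}$, $y=0$ and $\kappa=1$. There are absolute constants $\gamma>0$ and $r_0$ with the following property. For every $x=(r,0)$ with $r\ge r_0$, and every time-independent Borel vector field $b$ on $\bar G$ with $|b|\le1$, there is $T\in[r/4,r]$ such that
\[
q_b(0,x;T,0)\le r^{-\gamma}\,w(T,x,0).
\]
\end{thm}

The field $b$ may be chosen with knowledge of the starting point. A power is the correct type of loss: by Proposition \ref{prop} below, the bang-bang drift loses at most a factor $Cr^2$ at these horizons. We do not determine the best values of $c_n$ and $\gamma$, and we treat only the maximization problem of \cite{QX}.

The last inequality in (\ref{main}) is a density version of a known principle: a shift of Cameron-Martin norm $a$ increases $\Phi^{-1}$ of a probability by at most $a$. See Kuelbs and Li \cite{KL} for deterministic shifts, and \cite{ST,KTH} for adapted shifts in discrete time. The use of $\Phi^{-1}$ along the heat flow is familiar from Bakry and Ledoux \cite{BL}. The new part of Theorem \ref{thm1} is the first inequality. It rests on the observation that $W$ fails to solve (\ref{hjb}) by a perfect square, and that this square is dominated by the Hessian term in Bochner's formula, up to an error integrable in time. We use the estimates of Li and Yau \cite{LY} and Hamilton \cite{Ha}. A lower bound for $\partial_t\log p$ related to ours, with Euclidean normalization, is contained in Ni's inequality \cite{Ni}. Integrated Hessian bounds from Bochner's formula are used along geodesics by Colding and Naber \cite{CN}.

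Section \ref{s2} contains the proof of Theorem \ref{thm1}. In Section \ref{s3} we bound the loss of the reflecting bang-bang process from above. In Section \ref{s4} we study the parabola and prove Theorem \ref{thm2}.

\section{Two-sided bounds for reflecting diffusion processes}\label{s2}

By Brownian scaling we take $\kappa=1$ from now on. We fix $y$, drop it from the notation, and write $r=|x-y|$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$.

The law $\PP^b_x$ of (\ref{sde}) is obtained from $\PP^0_x$ by the Cameron-Martin formula. By the De Giorgi-Nash theory, $q_b(0,x;t,x')$ is continuous in $(t,x')\in(0,\infty)\times\bar G$. Hence
\begin{equation}\label{lim}
q_b(0,x;T,y)=\lim_{\varepsilon\downarrow0}\E^b_x\,p(\varepsilon,X_{T-\varepsilon}).
\end{equation}

We use the following results of Li and Yau \cite{LY} for the Neumann problem with convex boundary. Put $f=\log p$, $P=|\nabla f|^2$ and $\alpha=1/100$. Then
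\begin{gather}
\partial_tf\ge\tfrac12P-\frac n{2t},\qquad
p(t,x)\ge\Big(\frac st\Big)^{n/2}e^{-\frac{|x-x'|^2}{2(t-s)}}\,p(s,x')\quad(0<s<t),\label{ly1}\\
c\,e^{-(1+\alpha)r^2/2t}\le\frac{p(t,x)}{m(t)}\le C\,e^{-(1-\alpha)r^2/2t},\qquad
c\le m(t)\,|G\cap B(y,\sqrt t)|\le C.\label{ly2}
\end{gather}
The function $m$ is nonincreasing, and $t^{n/2}m(t)$ is nondecreasing by (\ref{ly1}). In particular $m$ is locally Lipschitz.

These results are stated in \cite{LY} in the compact case. An unbounded $G$ is exhausted by bounded smooth convex domains $G_j$ which agree with $G$ in $B(y,j)$. The corresponding reflecting Brownian motions agree until they leave that ball. By (\ref{ly2}) and Schauder estimates, the kernels therefore converge locally with all derivatives, and their suprema converge too. So (\ref{ly1}) and (\ref{ly2}) hold in $G$, and it suffices to prove Lemma \ref{lemA} below for bounded domains.

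Let $\varphi=\Phi'$ and $h(z)=\varphi(z)/\Phi(-z)$. We recall that
\begin{equation}\label{haz}
0<h'=h(h-z)<1,\qquad h(0)=\sqrt{2/\pi},\qquad z^+\le h(z)\le z^++1 .
\end{equation}
Define $z=z(t,x)\ge0$ and $L=L(t,x)\ge\log2$ by
\[
p=M\,\Phi(-z)=Me^{-L},\qquad\text{so that}\qquad W=M\,\Phi(\sqrt t-z).
\]
Since $L=z^2/2+\log(\sqrt{2\pi}\,h(z))$, it follows from (\ref{haz}) that
\begin{equation}\label{zL}
0\le2L-z^2\le C\log(2+L),\qquad 0\le h(z)^2-z^2\le2 .
\end{equation}

We first estimate the derivatives of $f$. It is essential that the coefficients of $L$ below are exactly the Euclidean ones.

\begin{lem}\label{lemA}
For $t\ge1$ and $x\in\bar G$,
\begin{equation}\label{key}
tP\le2L+C\log(2+L),\qquad t\,\partial_tf\ge L-C\log(2+tL).
\end{equation}
\end{lem}

\begin{proof}
Let $\square=\partial_t-\frac12\Delta-\nabla f\cdot\nabla$. From $2\partial_tf=\Delta f+P$ and Bochner's formula,
\begin{equation}\label{boch}
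\square f=-\tfrac12P,\qquad\square\,\partial_tf=0,\qquad\square P=-|\nabla^2f|^2 .
\end{equation}
On $\partial G$ we have $\partial_\nu f=\partial_\nu\partial_tf=0$, and $\partial_\nu P\le0$ by convexity. For $s>0$ put $L_s(t,x)=\log(m(s)/p(t,x))$, which is nonnegative for $t\ge s$. If $s\le1\le t$, then
\[
L-\log2\le L_s\le L+\tfrac n2\log(1/s).
\]

The first estimate follows from Hamilton's argument \cite{Ha}. Since $\square((t-s)P-2L_s)\le0$, the maximum principle gives $(t-s)P\le2L_s$. At a given point $(t,x)$ choose $s=1/(2+L)$ and use $t/(t-s)\le1+2s$.

For the second estimate, (\ref{ly1}) and (\ref{boch}) show that both functions
\[
H_\pm=(t\pm s)\,\partial_tf-L_s+\tfrac n2\log(t/s)
\]
satisfy $\square H_\pm\ge0$ for $t\ge s$, and $\partial_\nu H_\pm=0$. Equivalently, $pH_\pm$ are supersolutions of the Neumann heat equation. Therefore
\[
H_-(t,x)\ge-\int L_s(s,x')\,\pi(dx'),\qquad
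\pi(dx')=\frac{p(t-s,x,x')\,p(s,x')}{p(t,x)}\,dx'.
\]
Here $\pi$ is a probability measure. By (\ref{ly2}), $\sqrt{m(s)p(s,\cdot)}\le Cp(3s,\cdot)$. Taking $s=\alpha t$, we obtain from Jensen's inequality and (\ref{ly2}) that
\begin{align*}
\int L_s(s,\cdot)\,d\pi&\le2\log\int e^{L_s(s,\cdot)/2}d\pi
\le C+2\log\frac{p(t+2s,x)}{p(t,x)}\\
&\le C+8\alpha\frac{r^2}{2t}\le C+\tfrac12L_t(t,x).
\end{align*}
As $L_s\ge L_t$, this proves the rough bound $2t\,\partial_tf\ge L_t(t,x)-C$ for all $t>0$.

For arbitrary $s$, the rough bound says that $H_+(s,\cdot)\ge-C$. Hence $H_+\ge-C$ for all $t\ge s$. Choosing again $s=1/(2+L)$ at the given point, we get
\[
t\,\partial_tf\ge\frac t{t+s}\Big(L-\tfrac n2\log\big(t(2+L)\big)-C\Big)\ge L-C\log(2+tL).\qedhere
\]
\end{proof}

Next we compute by how much $W$ fails to solve the HJB equation. Put
\[
g=\sqrt t\,|\nabla z|=\frac{\sqrt{tP}}{h(z)},\qquad
K=\frac{h(z-\sqrt t)}{2\sqrt t}\,(1-g)^2 .
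\]

\begin{lem}\label{lemU}
We have $\partial_\nu W=0$ on $\partial G$, and
\begin{equation}\label{defect}
\partial_tW-\tfrac12\Delta W-|\nabla W|=KW\qquad\text{for }t>1 .
\end{equation}
Moreover $w\le4^nW$ for all $t>0$.
\end{lem}

\begin{proof}
Regard $W$ as a function $\mathcal W(t,p,M)$ of three variables. Then
\[
\mathcal W_t=\frac{M\varphi(z-\sqrt t)}{2\sqrt t},\qquad
\mathcal W_p=\frac{\varphi(z-\sqrt t)}{\varphi(z)},\qquad
\mathcal W_{pp}=-\frac{\sqrt t\,\mathcal W_p}{M\varphi(z)} .
\]
Since $|\nabla p|=M\varphi(z)g/\sqrt t$, we find
\[
\mathcal W_t-\tfrac12\mathcal W_{pp}|\nabla p|^2-\mathcal W_p|\nabla p|=\mathcal W_t\,(1+g^2-2g)=KW .
\]
This proves (\ref{defect}), because $M$ is constant for $t\ge1$. The boundary condition is inherited from $p$.

For $t<1$ there is the additional term $M'\mathcal W_M$. Here $M'/M\ge-n/2t$ for almost every $t$, and by (\ref{haz})
\[
0\le\frac{M\mathcal W_M}{W}=1-\frac{h(z-\sqrt t)}{h(z)}\le\sqrt{\pi t/2}.
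\]
Hence $\bar W=\exp\big(n\sqrt{\pi(t\wedge1)/2}\big)W$ satisfies $\partial_t\bar W\ge\frac12\Delta\bar W+|\nabla\bar W|$, and $p\le\bar W\le4^nW$. If $|b|\le1$, It\^o's formula shows that $\bar W(T-s,X_s)$ is a nonnegative supermartingale under $\PP_x^b$. The bound now follows from (\ref{lim}).
\end{proof}

We turn to the lower bound. Let $\ee=\nabla p/|\nabla p|$, with $\ee=0$ where $\nabla p=0$. Write $q^*(T,x)=q_{b^*}(0,x;T,y)$, where $b^*(s,\cdot)=\ee(T-s,\cdot)$. Bounded times can be treated directly.

\begin{lem}\label{lemS}
Let $t_0\ge1$. With constants depending only on $n$ and $t_0$,
\[
W(T,x)\le Ce^{r}p(T,x)\quad\text{and}\quad q^*(T,x)\ge c\,e^{r}p(T,x)\qquad\text{for }0<T\le t_0 .
\]
\end{lem}

\begin{proof}
Let $\rho=r/\sqrt T$. Apply the Harnack inequality in (\ref{ly1}) with $x'=y$ and $s=T/(2+\rho^2)$. Since $p(s,y)\ge c\,m(T)\ge cM(T)$, we get
\[
z^2\le2L\le\rho^2+n\log(2+\rho^2)+C\le(\rho+C)^2 .
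\]
Therefore $W/p=\exp\int_{z-\sqrt T}^zh\le e^{\sqrt T(z+1)}\le Ce^r$.

Let $\PP^*$ be the bridge measure, whose density with respect to $\PP^0_x$ up to time $s<T$ is $p(T-s,X_s)/p(T,x)$. Under $\PP^*$ the process has drift $\nabla f(T-s,X_s)$. The Cameron-Martin formula and Jensen's inequality give
\[
\E_x^{b^*}p(\varepsilon,X_{T-\varepsilon})\ge p(T,x)\,e^{J_\varepsilon-T/2},\qquad
J_\varepsilon=\E^*\int_0^{T-\varepsilon}|\nabla f|(T-s,X_s)\,ds .
\]
The function $d(x')=(|x'-x|^2+T)^{1/2}$ satisfies $|\nabla d|\le1$ and $\Delta d\le n/\sqrt T$, and $\partial_\nu d\ge0$ by convexity. By It\^o's formula,
\[
\E^*d(X_{T-\varepsilon})\le(1+n/2)\sqrt T+J_\varepsilon .
\]
Under $\PP^*$, $X_{T-\varepsilon}$ tends to $y$ in law. So $\liminf J_\varepsilon\ge r-C$, and (\ref{lim}) finishes the proof.
\end{proof}

For large times we remove the term $KW$ in (\ref{defect}) by a bounded corrector. Let
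\[
\tsq=\partial_t-\tfrac12\Delta-(\ee+\nabla\log W)\cdot\nabla=\square-\beta\cdot\nabla,
\qquad\beta=\ee+\nabla\log W-\nabla f .
\]

\begin{lem}\label{lemC}
There are $t_0=t_0(n)>1$ and a smooth function $\Psi$ on $[t_0,\infty)\times\bar G$ such that
\[
0\le\Psi\le C,\qquad\partial_\nu\Psi|_{\partial G}\ge0,\qquad\tsq\Psi\ge K .
\]
\end{lem}

\begin{proof}
Put
\[
V=\frac{2L}t,\qquad Q=\frac PV,\qquad\Gamma=\frac{|\nabla^2f|^2}V,\qquad\eta=t^{-2/3},\qquad\delta=1+\eta-Q .
\]
In the first three steps we work in the region $\mathcal R=\{t\ge t_0,\ V\ge1-2\sqrt\eta\}$. We take $t_0$ so large that $V\ge1/2$ there.

\emph{Step 1. The Hessian controls $K$.} In $\mathcal R$ we have $L\ge t/4$. Let $\eta_1=\frac14(2L)^{-2/3}=\frac14\eta V^{-2/3}\le\eta/2$. For $t_0$ large, (\ref{key}), (\ref{zL}) and $\Delta f=2\partial_tf-P$ give
\begin{equation}\label{four}
Q\le1+\eta_1,\quad\ \Delta f\ge V(1-Q-\eta_1),\quad\ |g^2-Q|\le\eta_1,\quad\ z^2\ge(1-\eta_1)tV .
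\end{equation}
Consequently $\eta/2\le\delta\le2$ and $|1-g|\le|1-Q|+\eta_1\le C\delta$. The first two inequalities in (\ref{four}) also give $|1-Q|\le|\Delta f|/V+\eta_1$, whence
\[
(1-Q)^2\le2n\Gamma/V+2\eta_1^2 .
\]
Since $h(z-\sqrt t)/\sqrt t\le(z+1)/\sqrt t\le3\sqrt V$, we conclude that
\begin{equation}\label{step1}
K\le C(\Gamma+\eta^2),\qquad\delta^2\le C_1(\Gamma+\eta^2).
\end{equation}

\emph{Step 2. The field $\beta$ is small.} We have $\nabla f=h(z)g\,\ee/\sqrt t$ and $\nabla\log W=h(z-\sqrt t)g\,\ee/\sqrt t$. Thus
\[
\beta=(1-g+\vartheta g)\,\ee,\qquad\vartheta=1-\frac{h(z)-h(z-\sqrt t)}{\sqrt t}.
\]
By (\ref{haz}) and the last inequality in (\ref{four}),
\[
0\le\vartheta\le\frac{(\sqrt t-z)^++1}{\sqrt t}\le C\sqrt\eta .
\]
Hence
\begin{equation}\label{step2}
|\beta|^2\le C(\delta^2+\eta).
\end{equation}

\emph{Step 3. A concave function of $\delta$.} By (\ref{boch}), $\square P=-V\Gamma$ and $\square V=V(Q-1)/t$. The product rule for $P=QV$ gives
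\begin{equation}\label{delta}
\square\delta=\Gamma-\frac{Q(1-Q)}t+\eta'+\frac{\nabla V}V\cdot\nabla\delta
\ \ge\ \Gamma-3\eta\delta+\frac{\nabla V}V\cdot\nabla\delta .
\end{equation}
Here we used $Q(1-Q)\le\delta$, $1/t\le\eta$ and $|\eta'|\le\eta^2\le2\eta\delta$. Note also that $|\nabla V|/V=2\sqrt{Q/V}/t\le C/t$.

Fix a smooth $\chi_0:\R\to[0,1]$ which vanishes on $(-\infty,-3/2]$ and equals $1$ on $[-1,\infty)$. Put $\chi=\chi_0(t^{1/3}(V-1))$, which is supported in $\mathcal R$. Where $\chi$ is not locally constant we have $V\le1$, so $|\nabla V|+|\tsq V|\le C/t$ there. It follows that
\[
|\nabla\chi|+|\tsq\chi|\le C\eta,\qquad|\tsq(\chi^4)|\le C\chi^2\eta .
\]
On $\{\chi>0\}$ let $\Theta=\beta-\nabla V/V+4\nabla\chi/\chi$. By (\ref{step2}),
\[
|\Theta|^2\le C_2(\delta^2+\eta\chi^{-2}).
\]
Take $N=C_1C_2$ and
\[
F(\delta)=\int_0^\delta u^{-1/4}e^{-Nu}du,\qquad\text{so that}\qquad
-F''=\Big(N+\frac1{4\delta}\Big)F',\quad F\le\tfrac43\delta^{3/4}.
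\]
Then (\ref{delta}) yields
\[
\tsq\big(\chi^4F(\delta)\big)\ge\chi^4F'(\delta)\Big[\Gamma-3\eta\delta-\Theta\cdot\nabla\delta
+\frac12\Big(N+\frac1{4\delta}\Big)|\nabla\delta|^2\Big]-C\chi^2\eta\delta^{3/4}.
\]
The sum of the last two terms in the bracket is at least
\[
-\frac{|\Theta|^2}{2(N+1/(4\delta))}\ge-\frac{C_2\delta^2}{2N}-\frac{2C_2\eta\delta}{\chi^2}
\ge-\frac{\Gamma+\eta^2}2-\frac{2C_2\eta\delta}{\chi^2}.
\]
Using $\eta^2\le2\eta\delta$ once more, we obtain
\[
\tsq\big(\chi^4F(\delta)\big)\ge c\,\chi^4\delta^{-1/4}(\Gamma+\eta^2)-C\chi^2\eta\delta^{3/4}.
\]
Young's inequality with exponents $7/3$ and $7/4$ gives $\chi^2\delta^{3/4}\eta\le\varepsilon\chi^4\delta^{7/4}+C_\varepsilon\eta^{7/4}$ for every $\varepsilon>0$. By (\ref{step1}), the term with $\delta^{7/4}$ is absorbed when $\varepsilon$ is small, and
\begin{equation}\label{step3}
\tsq\big(\chi^4F(\delta)\big)\ge c\,\chi^4K-Ct^{-7/6}.
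\end{equation}
Extended by zero, $\chi^4F(\delta)$ is smooth and satisfies (\ref{step3}) on all of $[t_0,\infty)\times\bar G$.

\emph{Step 4. Conclusion.} Where $\chi<1$ we have $V<1-t^{-1/3}$, and so $z\le\sqrt{tV}\le\sqrt t-\frac12t^{1/6}$. Moreover $g\le C$ everywhere, by (\ref{key}) and (\ref{zL}). Hence $K\le C\varphi(t^{1/6}/2)\le Ct^{-7/6}$ where $\chi<1$. It follows from (\ref{step3}) that
\[
\Psi=A\chi^4F(\delta)+A'(1-t^{-1/6})
\]
satisfies $\tsq\Psi\ge K$ for suitable $A,A'$ depending only on $n$. Clearly $0\le\Psi\le C$. On $\partial G$ we have $\partial_\nu\chi=0$ and $\partial_\nu\delta=-\partial_\nu P/V\ge0$, so $\partial_\nu\Psi\ge0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

The upper bound is contained in Lemma \ref{lemU}. Take $t_0$ and $\Psi$ from Lemma \ref{lemC}. For $T\le t_0$ the lower bound follows from Lemma \ref{lemS}.

Let $T>t_0$ and $Z=We^{-\Psi}$. Since $|\nabla W|=\ee\cdot\nabla W$, equation (\ref{defect}) gives
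\[
\big(\partial_t-\tfrac12\Delta-\ee\cdot\nabla\big)Z=Z\big(K-\tsq\Psi-\tfrac12|\nabla\Psi|^2\big)\le0,
\qquad\partial_\nu Z\le0 .
\]
Thus $Z(T-s,X_s)$, $0\le s\le T-t_0$, is a bounded submartingale under $\PP_x^{b^*}$. By Lemma \ref{lemS},
\[
c\,W(T,x)\le Z(T,x)\le\E^{b^*}_xW(t_0,X_{T-t_0})\le C\,\E^{b^*}_xq^*(t_0,X_{T-t_0})\le C\,q^*(T,x).
\]
The last inequality follows from the Markov property, (\ref{lim}) and Fatou's lemma. \qed

\section{The loss of the reflecting bang-bang process}\label{s3}

Before proving that time-independent drifts lose a power, we show that the simplest of them loses no more than a power at the horizons in question.

\begin{prop}\label{prop}
Let $G\subseteq\R^n$ be convex with smooth boundary, let $\kappa=1$, and let $\hat b$ be given by (\ref{bb}). If $T\ge1$ and $|x-y|\le4T$, then
\[
w(T,x,y)\le C\,T^n\,q_{\hat b}(0,x;T,y).
\]
\end{prop}

\begin{proof}
At time $1$, the product of the Cameron-Martin densities of $\hat b$ and $-\hat b$ is at least $e^{-1}$. By (\ref{lim}) and the Cauchy-Schwarz inequality, $p^2\le e\,q_{\hat b}\,q_{-\hat b}$ at that time. Lemmas \ref{lemU} and \ref{lemS} and (\ref{ly2}) then give, for all $x\in\bar G$,
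\[
q_{\hat b}(0,x;1,y)\ge ce^{-r}p(1,x)\ge cMe^{-r^2},\qquad M=M(1).
\]
Let $S(t,x)=t^{-n/2}\exp(-(r-t)_+^2/2t)$. This function has locally Lipschitz first derivatives, $\partial_\nu S\le0$, and $S(1/4,\cdot)\le Ce^{-r^2}$. The expression $(\partial_t-\frac12\Delta-\hat b\cdot\nabla)S$ equals $-(n-1)S/2r$ for $r>t$ and $-nS/2t$ for $r<t$. The submartingale argument used for Theorem \ref{thm1} therefore gives, for $r\le4T$,
\begin{equation}\label{bblow}
q_{\hat b}(0,x;T,y)\ge cM\,S(T-3/4,x)\ge cMT^{-n/2}e^{-(r-T)_+^2/2T}.
\end{equation}

To bound $w$ we use the Davies-Gaffney inequality \cite{Da},
\[
\int_A\int_{A'}p(t,x',y')\,dy'dx'\le\sqrt{|A||A'|}\;e^{-\operatorname{dist}(A,A')^2/2t},
\]
with $A=G\cap B(x,1)$, $A'=G\cap B(y,1)$ and $t=T+2$. By (\ref{ly1}) in each variable, the integrand is at least $c\,p(T,x,y)$. By convexity, $|A'|\le(r+1)^n|A|$. Together with (\ref{ly2}), this gives $p(T,x)\le CMT^{n/2}e^{-r^2/2T}$ for $r\le4T$.

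H\"older's inequality for a shifted normal variable reads
\[
\Phi(\sqrt T-z)\le\Phi(-z)^\theta\exp\frac{\theta T}{2(1-\theta)},\qquad0\le\theta<1 .
\]
Taking $\theta=(1-T/r)^+$ and using Lemma \ref{lemU}, we get $w\le CMT^{n/2}e^{-(r-T)_+^2/2T}$. Comparison with (\ref{bblow}) completes the proof.
\end{proof}

\section{Time-independent controls inside a parabola}\label{s4}

In this section $G$, $y$ and $\kappa$ are as in Theorem \ref{thm2}, and no constant depends on $b$ or $r$. The idea is as follows. At distance $R$ from the focus, the best steering directions for paths of speed $2$ and of speed $3$ differ by an angle of order $R^{-1/2}$. A time-independent field must miss one of them. This costs a fixed factor each time $R$ is divided by $4$.

We use the parabolic coordinates
\[
x_1+ix_2=(\sqrt\xi+i\omega)^2,\qquad\xi>0,\quad|\omega|\le1 ,
\]
which cover $\bar G$ except for the segment from the vertex to the focus. The boundary corresponds to $\omega=\pm1$, and the point $(r,0)$ to $\xi=r$, $\omega=0$. With $R=|x|=\xi+\omega^2$,
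\begin{equation}\label{coord}
|\nabla\xi|^2=\frac\xi R,\quad|\nabla\omega|^2=\frac1{4R},\quad\nabla\xi\cdot\nabla\omega=0,\quad
\Delta=\frac1R\Big(\xi\partial_\xi^2+\frac12\partial_\xi+\frac14\partial_\omega^2\Big).
\end{equation}

For $v\in\{2,3\}$ let $E_v>0$ be a first eigenfunction of
\[
-\tfrac14E_v''+v^2\omega^2E_v=\mu_vE_v\quad\text{on }[-1,1],\qquad E_v'(\pm1)=0 .
\]
Then $0<\mu_v\le v^2/3$, as one sees by testing with a constant. Put
\[
\sigma_v=\frac14+\frac{\mu_v}{2v}\le\frac34,\qquad\theta_v=1-\frac1v,\qquad\lambda_v=\frac{v^2-1}2,\qquad
U_v=e^{-v\xi}(1+\xi)^{-\sigma_v}E_v(\omega).
\]
We have $\partial_\nu U_v=0$, and by (\ref{coord})
\begin{equation}\label{DU}
\frac{\Delta U_v}{U_v}=v^2-\frac{\sigma_v}{R(1+\xi)}\Big(2v+\frac12-\frac{(1+\sigma_v)\xi}{1+\xi}\Big)\le v^2 .
\end{equation}
We shall compare both $w$ and $q_b$ with $U_v^{\theta_v}$. The index $v$ is omitted when it is fixed.

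\subsection{A lower bound for the optimal density}

\begin{lem}\label{lemP}
Let $v\in\{2,3\}$ and $\varepsilon>0$. If $x=(r,0)$ with $r$ sufficiently large, depending on $\varepsilon$, and $|T-r/v|\le\sqrt r$, then
\[
e^{-\lambda_vT}w(T,x,0)\ge c_\varepsilon\,r^{-1/2-\varepsilon}\,U_v(x)^{\theta_v}.
\]
\end{lem}

\begin{proof}
Constants in this proof may depend on $\varepsilon$. Let $Z=t^{-1/2-\sigma-\varepsilon}e^{-\xi^2/2t}E(\omega)$ and $u=\xi/t$. By (\ref{coord}),
\[
\frac tZ\big(\partial_t-\tfrac12\Delta\big)Z
=-\Big(\frac12+\sigma+\varepsilon\Big)+\frac{\frac32u+\mu+(u^2-v^2)\omega^2}{2(u+\omega^2/t)} .
\]
This tends to $-\varepsilon$, uniformly in $\omega$, as $u\to v$ and $t\to\infty$. Choose $\rho\in(0,1)$ so that it is at most $-\varepsilon/2$ when $|u-v|\le\rho$ and $t$ is large. For $\zeta(u)=(\rho^2-(u-v)^2)_+^3$ we then have
\[
\big(\partial_t-\tfrac12\Delta\big)(Z\zeta)\le-\frac\varepsilon{2t}Z\zeta
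-\frac Z{Rt}\Big[\frac u2\zeta''+\Big(u\omega^2+\frac14\Big)\zeta'\Big].
\]
The bracket is nonnegative near $u=v\pm\rho$, and hence it is at least $-C\zeta$ everywhere. Since $R\ge t$ on the support of $\zeta$, the function $Z\zeta$ is a subsolution of the Neumann heat equation from some time $t_1$ on. It has compact support at each time, so $p\ge cZ\zeta$ for $t\ge t_1$ by the maximum principle. In particular, for $T$ and $x$ as in the statement,
\[
p(T,x)\ge c\,T^{-1/2-\sigma-\varepsilon}e^{-r^2/2T}.
\]

Recall that $\Phi(-a)\asymp\varphi(a)/a$ for $a\ge1$. It follows that $z(T,x)\le z_1$, where $z_1^2=r^2/T+2(\sigma+\varepsilon)\log T+C$. We have $z_1-\sqrt T\asymp\sqrt r$ and $1-T/r=\theta+O(r^{-1/2})$, and expansion of the square root gives
\[
\tfrac12(z_1-\sqrt T)^2=\frac{(r-T)^2}{2T}+\theta(\sigma+\varepsilon)\log r+O(1).
\]
By Theorem \ref{thm1}, $w(T,x,0)\ge c\,r^{-1/2-\theta(\sigma+\varepsilon)}e^{-(r-T)^2/2T}$. The lemma follows, because $U(x)^\theta\asymp r^{-\theta\sigma}e^{-(v-1)r}$ and
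\[
\lambda T+\frac{(r-T)^2}{2T}=(v-1)r+\frac{(r-vT)^2}{2T}=(v-1)r+O(1).\qedhere
\]
\end{proof}

\subsection{An upper bound for time-independent drifts}

Fix a Borel field $b=b(x)$ with $|b|\le1$, and let $\tau$ be the hitting time of the curve $\{\xi=1\}$. On $\{\xi\ge1\}$ define the bounded fields
\[
a_v=\nabla\log U_v=-\Big(v+\frac{\sigma_v}{1+\xi}\Big)\nabla\xi+\psi_v(\omega)\nabla\omega,
\qquad D_v=b-\frac{a_v}v,
\]
where $\psi_v=E_v'/E_v$. Extend $a_v$ by zero to $\bar G$.

Under $\PP^{a_v}_x$, introduce the clock $ds=dt/|X_t|$. By (\ref{coord}), until $\xi$ reaches $1$ the coordinates of the process satisfy
\begin{equation}\label{sep}
d\xi=\sqrt\xi\,dB^1+\Big(\frac14-v\xi-\frac{\sigma_v\xi}{1+\xi}\Big)ds,\qquad
d\omega=\frac12dB^2+\frac14\psi_v(\omega)\,ds,
\end{equation}
with $\omega$ reflected at $\pm1$. Here $B^1$ and $B^2$ are independent Brownian motions. Thus the pair consists of two independent diffusions, stopped when the first reaches $1$. For $\xi\ge1$ the drift of $\xi$ lies between $-4\xi$ and $-\xi$. In particular $\tau<\infty$ almost surely under $\PP^{a_v}_x$.

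\begin{lem}\label{lemG}
If $\xi(x)\ge1$ and $v\in\{2,3\}$, then
\[
\E_x^be^{-\lambda_v\tau}\le C\,U_v(x)^{\theta_v}
\left(\E_x^{a_v}\exp\Big[-\frac34\int_0^\tau|D_v(X_t)|^2dt\Big]\right)^{1/3}.
\]
\end{lem}

\begin{proof}
Since $b-a=D-\theta a$, the Cameron-Martin formula gives
\[
\E^b_xe^{-\lambda\tau}=\E^a_x\exp\Big[\int_0^\tau(D-\theta a)\cdot dB-\int_0^\tau\Big(\lambda+\frac12|D-\theta a|^2\Big)dt\Big].
\]
By It\^o's formula for $\log U$ and (\ref{DU}),
\[
-\int_0^\tau a\cdot dB\le\log\frac{U(x)}{U(X_\tau)}+\frac12\int_0^\tau(v^2+|a|^2)\,dt .
\]
Moreover $U(X_\tau)\ge c$, and
\[
\frac\theta2(v^2+|a|^2)-\lambda-\frac12|D-\theta a|^2=\frac{v-1}2(|b|^2-1)-\frac v2|D|^2\le-|D|^2 .
\]
Therefore
\[
\E^b_xe^{-\lambda\tau}\le CU(x)^\theta\,\E_x^a\Big[e^{\int_0^\tau D\cdot dB-\frac34\int_0^\tau|D|^2dt}\;e^{-\frac14\int_0^\tau|D|^2dt}\Big].
\]
The power $3/2$ of the first exponential is the stochastic exponential of $\frac32\int D\cdot dB$ at time $\tau$, which has mean at most one. H\"older's inequality with exponents $3/2$ and $3$ finishes the proof.
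\end{proof}

\begin{lem}\label{lemB}
There is an absolute constant $\gamma>0$ such that, for every $x=(r,0)$ with $r\ge1$, at least one $v\in\{2,3\}$ satisfies
\[
\E_x^{a_v}\exp\Big[-\frac34\int_0^\tau|D_v(X_t)|^2dt\Big]\le Cr^{-9\gamma}.
\]
\end{lem}

\begin{proof}
The functions $\psi_2/2$ and $\psi_3/3$ are different. Indeed, if both were equal to $k$, the eigenvalue equations would give
\[
k'/v+k^2=4\omega^2-4\mu_v/v^2\qquad\text{for }v=2,3 .
\]
By subtraction $k'$ would be constant. Then $k=0$, since $k(\pm1)=0$, and this contradicts the equations.

Put $H_v=\min(1,R|D_v|^2)$. The difference $D_2-D_3$ does not involve $b$, and by (\ref{coord}) we have $R|D_2-D_3|^2\ge\frac14(\psi_2/2-\psi_3/3)^2$. Hence there is an absolute $c_0>0$ with
\[
\int_{-1}^1(H_2+H_3)(\xi,\omega)\,d\omega\ge2c_0\qquad\text{for all }\xi\ge1 .
\]
So for each $\rho\ge1$, at least one $v$ satisfies
\begin{equation}\label{bad}
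\frac1\rho\int_{2\rho}^{3\rho}\int_{-1}^1H_v\,d\omega\,d\xi\ge c_0 .
\end{equation}

Suppose that (\ref{bad}) holds. Start (\ref{sep}) from $\xi=4\rho$ and an arbitrary $\omega$. Let $s_\rho$ be the time at which $\xi$ reaches $\rho$, and let $Y=\int_0^{s_\rho}H_v(\xi_s,\omega_s)\,ds$. We claim that
\begin{equation}\label{block}
\E\,e^{-3Y/4}\le1-c_1
\end{equation}
for an absolute $c_1\in(0,1)$. The process $e^s\xi_s$ is a supermartingale up to $s_\rho$, so $\E e^{s_\rho}\le4$ and $\E Y^2\le C$. By the Paley-Zygmund inequality it remains to show that $\E Y\ge c$. We use three facts.

First, $\log\xi$ has bounded coefficients while $\xi\ge1$. So there is an absolute $s_0>0$ such that $\xi$ stays above $3\rho$ during $[0,s_0]$ with probability at least $1/2$.

Second, the transition density of $\omega$ is bounded below by a positive constant at time $s_0$, and hence by the same constant at all later times.

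Third, the scale function $\mathsf S$ of $\xi$ satisfies $2\le(\log\mathsf S')'\le8$ on $[1,\infty)$. If $\xi$ starts above $3\rho$ and is killed at $\rho$, its expected occupation density at $u\in[2\rho,3\rho]$ is therefore
\[
\frac{2(\mathsf S(u)-\mathsf S(\rho))}{u\,\mathsf S'(u)}\ge\frac2u\int_0^1e^{-8u'}du'\ge\frac c\rho .
\]

By independence and the Markov property at $s_0$, these facts give
\[
\E Y\ge c\,\E\int_{s_0\wedge s_\rho}^{s_\rho}\int_{-1}^1H_v(\xi_s,\omega)\,d\omega\,ds
\ge\frac c\rho\int_{2\rho}^{3\rho}\int_{-1}^1H_v\,d\omega\,d\xi\ge c\,c_0 .
\]
This proves (\ref{block}).

Now let $J=\lfloor\log_4r\rfloor$. One value of $v$ satisfies (\ref{bad}) for at least half of the numbers $\rho=4^j$, $0\le j<J$. Since $|D_v|^2dt=R|D_v|^2ds\ge H_v\,ds$, the strong Markov property at the levels $\xi=4^j$ bounds the expectation in the lemma by $(1-c_1)^{J/2}$. This is at most $Cr^{-9\gamma}$ for an absolute $\gamma>0$.
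\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}

Let $\gamma$ and $v$ be given by Lemma \ref{lemB}. Points $x'$ with $\xi(x')=1$ satisfy $1\le|x'|\le2$. For such $x'$ and for $|y'|\le1/2$, we have $q_b(0,x';t,y')\le C$ for all $t>0$. This follows from Lemma \ref{lemU} and (\ref{ly2}) with target $y'$, using $W\le M$ for $t\ge1$ and Lemma \ref{lemS} for $t\le1$.

The process started at $x=(r,0)$ cannot enter $B(0,1/2)$ before $\tau$. The strong Markov property therefore gives, for $\varepsilon\le1/2$,
\[
\int_0^\infty e^{-\lambda_vT}\,\PP^b_x(|X_T|<\varepsilon)\,dT\le C\varepsilon^2\,\E^b_xe^{-\lambda_v\tau}.
\]
Divide by $\pi\varepsilon^2$ and let $\varepsilon\downarrow0$. By Fatou's lemma and Lemmas \ref{lemG} and \ref{lemB},
\[
\int_0^\infty e^{-\lambda_vT}q_b(0,x;T,0)\,dT\le Cr^{-3\gamma}\,U_v(x)^{\theta_v}.
\]
Hence there is $T$ with $|T-r/v|\le\sqrt r$ and
\[
e^{-\lambda_vT}q_b(0,x;T,0)\le Cr^{-1/2-3\gamma}\,U_v(x)^{\theta_v}.
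\]
For this $T$, Lemma \ref{lemP} with $\varepsilon=\gamma$ gives $q_b(0,x;T,0)\le Cr^{-2\gamma}w(T,x,0)$. If $r$ exceeds an absolute constant, then $Cr^{-2\gamma}\le r^{-\gamma}$ and $T\in[r/4,r]$. \qed

\end{document}
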